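# Jumps and Poles of the Factors of a Quasimonotone Separable Product

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crouzeix and Hassouni characterized the quasimonotone separable products of multivalued operators, and observed that a factor can have a pole in the interior of its domain. We determine how irregular a factor can be when it is a positive, possibly discontinuous and multivalued, multiple of a continuous field $N$ on an open convex subset of a Hilbert space. Where $N$ is nonzero and differentiable, the norm of the factor jumps by a ratio of at most $\exp(2\pi/\tau)$, where $\tau$ measures the failure of the Frobenius integrability condition. When $N$ is strongly monotone and has a locally Hölder derivative, this constant is optimal, and we characterize the possible sets of poles in $\{N\neq0\}$. For $N(x)=x$ in $\mathbb R^n$, there can be a pole on every sphere centred at the origin if and only if $n\geqslant4$.

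**Mathematics Subject Classifications (2020).** 47H04, 47H05, 90C26, 91B42.

**Key words:** generalized monotonicity, separability, monotonicity index, local boundedness, integrability.

## 1. Introduction

Let $E$ be a real Hilbert space, $C$ an open convex subset of $E$, and $F$ a multivalued operator with $\emptyset\neq F(x)\subset E$ for all $x\in C$. For $x^*\in F(x)$ and $y^*\in F(y)$, put $a=\langle x^*,y-x\rangle$ and $b=\langle y^*,y-x\rangle$. The operator is

- *quasimonotone* if $a>0$ always implies $b\geqslant0$;
- *pseudomonotone* if $a>0$ always implies $b>0$;
- *$k$-monotone* if $a>0$ always implies $b>0$ and $1/a-1/b\geqslant k$.

Its *monotonicity index* $m(F)$ is the supremum of the $k$ for which it is $k$-monotone. We say that $F$ has *finite index* if $m(F)>-\infty$.

Crouzeix and Hassouni [5, Theorems 4.1 and 4.7] proved that, for nonnull operators on open convex sets, the product $(F(x),G(y))$ is quasimonotone if and only if $m(F)+m(G)\geqslant0$. It is then pseudomonotone. A nonnull $G$ has $m(G)<+\infty$, and $G(t)=-1/(kt)$ on $(0,\infty)$ has index $k$ for $k>0$. The possible factors are therefore exactly the nonnull operators of finite index.

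Such an operator might be expected to be locally bounded. Monotone operators are [14]. Moreover, the summands of a quasiconvex separable sum of nonconstant functions become convex after an exponential transformation [6, 7], so in finite dimension they are locally Lipschitz. Yet [5, Section 3] gives the $(-1)$-monotone operator on $(0,\infty)$ equal to $1/t$ for $t\leqslant1$ and to $1/(t-1)$ for $t>1$. This is why [5, Theorem 3.3] needs a boundedness hypothesis to obtain primitives along lines. We ask when that hypothesis is automatic, and how badly it can fail.

Call $z\in C$ a *pole* if $F$ is unbounded on every neighbourhood of $z$. We mainly study operators of finite index which are positive multiples of a continuous field $N$, with no assumption on the multiplier. The multiplier matters, because rescaling one factor changes the direction of the product. Our results are as follows.

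1. Where $N$ is nonzero and differentiable, $|F|$ jumps by a ratio of at most $\exp(2\pi/\tau)$. Here $\tau$ measures the asymmetry of $N'$ on the hyperplane $N^\perp$ (Theorem 3.1). Thus nonintegrability of the direction forces local boundedness.
2. If $N$ is strongly monotone with a locally Hölder derivative, this constant is optimal at every point where $N\neq0$ (Theorem 3.3). For these fields we give a necessary and sufficient condition for a subset of $\{N\neq0\}$ to be the set of poles there (Theorem 4.5).
3. If such a field is a gradient $\nabla f$ in $\mathbb R^n$ with $n\leqslant3$, almost every level set of $f$ is free of poles. For $n\geqslant4$ and $f(x)=|x|^2/2$, every sphere centred at the origin can contain one (Theorems 5.1 and 5.2).

Regularity results for pseudomonotone operators, such as those of Hadjisavvas [9], concern a suitably chosen equivalent operator rather than the size of the given one. Khanh and Lara [12] recently studied separable products for star monotonicity. Balogh, Calogero and Pini [1] proved local boundedness for a different notion of monotonicity, on the Heisenberg group. We know of no study of the present question beyond the example of [5]; it does not arise in the continuous setting of [4].

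Several ideas are borrowed. The link between asymmetry and ascending cycles goes back to Ville; see Hurwicz and Richter [10] and, for a quantitative version, Jerison and Jerison [11]. Ascending chains are also the main tool of De Pascale and Pegon [8]. Our constructions take an infimum over chains, in the manner of Rockafellar [13], and the last one adapts the digit construction behind Whitney's example [15].

Section 2 treats arbitrary operators of finite index in $\mathbb R^n$ and introduces chains. Section 3 deals with jumps, Section 4 with the sets of poles, and Section 5 with their levels.

## 2. Poles and Ascending Chains

We have $m(tF)=m(F)/t$ for $t>0$. In studying an operator of finite index we may therefore assume that it is $(-1)$-monotone, that is,
$$
b>0\quad\text{and}\quad \frac1b\leqslant1+\frac1a\qquad\text{whenever }a>0. \tag{2.1}
$$
Conversely, after multiplication by a constant, each operator constructed below forms a pseudomonotone product with any prescribed $G$ of positive index.

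The set $P(F)$ of poles is closed in $C$. In finite dimension it is always thin, and it is the only obstruction to the existence of primitives along lines.

**PROPOSITION 2.1.** *Let $E=\mathbb R^n$ and let $F$ have finite index.*

(i) *$P(F)$ is covered by the boundaries of countably many compact convex sets.*

(ii) *$P(F)$ is empty if and only if, for all $x\in C$ and $d\in E$, every selection of $t\mapsto\langle F(x+td),d\rangle$ is locally integrable on its interval of definition.*

*Proof.* Assume (2.1). For $z\in P(F)$, take $x_j\to z$ and $x_j^*\in F(x_j)$ with $|x_j^*|\to\infty$ and $x_j^*/|x_j^*|\to u_z$. Passing to the limit in (2.1) gives
$$
\langle y^*,y-z\rangle\geqslant1\quad\text{whenever } y^*\in F(y),\ \langle u_z,y-z\rangle>0. \tag{2.2}
$$

(i) For each integer $j\geqslant1$, split the poles at which $F$ has a value of norm at most $j$ into countably many sets of diameter less than $1/j$. If $y,z$ belong to one such set, (2.2) forces $\langle u_z,y-z\rangle\leqslant0$. Hence the set lies in the boundary of its closed convex hull.

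(ii) If $z$ is a pole, (2.2) shows that all values of $\langle F(z+tu_z),u_z\rangle$ are at least $1/t$ for small $t>0$.

If there is no pole, $F$ is bounded on each compact segment, say by $M$. On that segment $b-a\geqslant-M^2|y-x|^2$. This follows from (2.1) if $a>0$, follows by exchanging $x$ and $y$ if $b<0$, and is obvious otherwise. So any selection becomes nondecreasing when $M^2|d|^2t$ is added. □

From now on $N\colon C\to E$ is continuous and $C_0=\{x\in C: N(x)\ne0\}$. We say that $F$ is *directed by $N$* if
$$
F(x)=\{N(x)/\rho:\ \rho\in R(x)\},\qquad \emptyset\ne R(x)\subset(0,\infty).
$$
Let $\rho_-(x)$ and $\rho_+(x)$ be the limits, as $\delta\downarrow0$, of the infimum and the supremum of $\bigcup_{|y-x|<\delta}R(y)$. Since $R(x)\neq\emptyset$,
$$
\rho_-(x)<\infty\quad\text{and}\quad\rho_+(x)>0. \tag{2.3}
$$
A point $x\in C_0$ is a pole exactly when $\rho_-(x)=0$. The *jump* of $F$ at $x\in C_0$ is
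$$
J_F(x)=\rho_+(x)/\rho_-(x)\in[1,\infty].
$$
It is the ratio of the upper and lower limits of $|F|$ at $x$, the values at $x$ included.

For $x,y\in C$, define the following functions of $(x,y)$:
$$
\alpha=\langle N(x),y-x\rangle,\quad \beta=\langle N(y),y-x\rangle,\quad h=\frac{\alpha+\beta}2,\quad q=\beta-\alpha .
$$
Thus $h$ is antisymmetric and $q$ is symmetric. The pair $(x,y)$ is *ascending* if $\alpha>0$. By (2.1), $F$ is $(-1)$-monotone if and only if every ascending pair satisfies $\beta>0$ and
$$
\rho'\leqslant T_{xy}(\rho):=\beta+\frac\beta\alpha\,\rho\qquad\text{for all }\rho\in R(x),\ \rho'\in R(y). \tag{2.4}
$$

A *chain* from $x_0$ to $x_p$ is a sequence $c=(x_0,\dots,x_p)$, $p\geqslant1$, in which each pair $(x_{i-1},x_i)$ is ascending. We write $\alpha_i,\beta_i,h_i,q_i$ for the quantities attached to this pair, and $L=\sum|x_i-x_{i-1}|$ for the length of $c$. The composition of the maps $T_{x_{i-1}x_i}$ is $T_c(\rho)=\Gamma(c)\rho+K(c)$, where
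$$
\Gamma(c)=\prod_i\frac{\beta_i}{\alpha_i},\qquad K(c)=\sum_i\beta_i\prod_{j>i}\frac{\beta_j}{\alpha_j}.
$$

**LEMMA 2.2.** *If $F$ is $(-1)$-monotone and directed by $N$, then every chain $c$ from $z$ to $x$ satisfies*
$$
\rho_+(x)\leqslant\Gamma(c)\rho_-(z)+K(c).
$$

*Proof.* Move the first and last points of $c$ slightly and independently. The result is still a chain, and $\Gamma$ and $K$ vary continuously. Iterate (2.4), then let the end points tend to $z$ and $x$ along sequences realizing $\rho_-(z)$ and $\rho_+(x)$. □

We call $N$ *regular* if it is Fréchet differentiable, its derivative is locally Hölder with some exponent $\gamma\in(0,1]$, and for some $\mu>0$,
$$
q(x,y)\geqslant\mu|y-x|^2\qquad\text{for all }x,y\in C.
$$
A regular field has at most one zero. For its ascending pairs we have $\beta>\alpha>0$ and, for $\rho\geqslant0$,
$$
T_{xy}(\rho)=\rho+q+\alpha+\frac{q\rho}{\alpha}\geqslant(\sqrt\rho+\sqrt q)^2 .
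$$
Consequently every chain satisfies
$$
\sqrt{T_c(\rho)}\geqslant\sqrt\rho+\sqrt\mu\,L. \tag{2.5}
$$
The inequality $\ln t\geqslant2(t-1)/(t+1)$ for $t\geqslant1$ also gives
$$
\ln\frac{\beta_i}{\alpha_i}\geqslant\frac{q_i}{h_i},\qquad 0<\frac{q_i}{h_i}<2. \tag{2.6}
$$

**LEMMA 2.3.** *Let $N$ be regular, $\emptyset\neq S\subset C$ and $0\leqslant r\leqslant1$. With $\inf\emptyset=\infty$, define*
$$
\rho(x)=\min\bigl\{1,\ \inf[\,T_c(r): c\text{ is a chain from a point of }S\text{ to }x\,]\bigr\}.
$$
*Then $\rho(y)\leqslant T_{xy}(\rho(x))$ for every ascending pair $(x,y)$. If $x\in S$, then also $\rho(y)\leqslant T_{xy}(r)$.*

*Proof.* If $\rho(x)=1$, use $T_{xy}(1)\geqslant1$. Otherwise append $y$ to chains which approach the infimum defining $\rho(x)$. For the last assertion, use the chain $(x,y)$. □

## 3. The Size of the Jumps

Let $N$ be pseudomonotone, and differentiable at $x\in C_0$. Put
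$$
A=N'(x),\qquad Q(u)=\langle Au,u\rangle,\qquad \Omega(u,v)=\langle Au,v\rangle-\langle Av,u\rangle .
$$
The form $Q$ is nonnegative on $N(x)^\perp$. Indeed, if $u\perp N(x)$ and $Q(u)<0$, the pair $(x-\varepsilon u,x)$ has $\alpha>0$ and $\beta=0$ for small $\varepsilon>0$.

The *twist* $\tau(x)$ is the least $\tau\geqslant0$ such that
$$
\Omega(u,v)\leqslant\tau\,(Q(u)+Q(v))\qquad\text{for all }u,v\perp N(x),
$$
and is $\infty$ if there is none. It is the constant of angle-boundedness [2] of $A$ on $N(x)^\perp$, and it does not change when $N$ is multiplied by a positive differentiable function. The equality $\tau(x)=0$ says that $A$ is symmetric on $N(x)^\perp$. This is the Frobenius condition at $x$, known in consumer theory as the symmetry of the Antonelli matrix [3, 10].

**THEOREM 3.1.** *Let $F$ have finite index and be directed by $N$. If $N$ is differentiable at $x\in C_0$ and $\tau(x)>0$, then*
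$$
J_F(x)\leqslant\exp\frac{2\pi}{\tau(x)}.
$$
*In particular, $x$ is not a pole. If $\tau(x)=\infty$, then $F$ is single-valued and continuous at $x$.*

*Proof.* We may assume that $F$ is $(-1)$-monotone. Let $0<\tau'<\tau(x)$, and choose $u,v\perp N(x)$ with $\Omega(u,v)>\tau'(Q(u)+Q(v))$. Put
$$
w(\theta)=(\cos\theta-1)u+(\sin\theta)v,\qquad w_i=w(2\pi i/p),\qquad d_i=w_i-w_{i-1}.
$$
As $p\to\infty$,
$$
\kappa_p:=\sum_{i=1}^p\langle Aw_{i-1},d_i\rangle\to\int_0^{2\pi}\langle Aw,w'\rangle\,d\theta=\pi\,\Omega(u,v),
$$
$$
p\sum_{i=1}^pQ(d_i)\to2\pi\int_0^{2\pi}Q(w')\,d\theta=2\pi^2(Q(u)+Q(v)).
$$
Fix $p$ such that $\kappa_p>0$ and $p\sum Q(d_i)/\kappa_p<2\pi/\tau'$.

We now lift this polygon to a closed chain. Choose $\xi$ with $\langle N(x),\xi\rangle=1$. Let $t_0=0$ and
$$
t_i-t_{i-1}=\kappa_p/p-\langle Aw_{i-1},d_i\rangle,
$$
so that $t_p=0$. The points $x_i=x+\varepsilon w_i+\varepsilon^2t_i\xi$ satisfy $x_0=x_p=x$ and $N(x_i)=N(x)+\varepsilon Aw_i+o(\varepsilon)$. Since $d_i\perp N(x)$,
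$$
\alpha_i=\varepsilon^2\kappa_p/p+o(\varepsilon^2),\qquad q_i=\varepsilon^2Q(d_i)+o(\varepsilon^2).
$$
For small $\varepsilon>0$ they therefore form a chain $c_\varepsilon$. As $\varepsilon\downarrow0$, we have $K(c_\varepsilon)\to0$ and
$$
\Gamma(c_\varepsilon)\to\prod_i\Bigl(1+\frac{p\,Q(d_i)}{\kappa_p}\Bigr)\leqslant\exp\frac{2\pi}{\tau'}.
$$
Lemma 2.2 gives $\rho_+(x)\leqslant\exp(2\pi/\tau')\rho_-(x)$. By (2.3), both $\rho_-(x)$ and $\rho_+(x)$ are positive and finite. Let $\tau'\uparrow\tau(x)$. □

To show that the bound is optimal, we must control all short chains. For a chain of a regular field, put
$$
H=\sum_i h_i,\qquad\Lambda=\sum_i\sqrt{q_i}.
$$
Near a given point, $\Lambda$ and $L$ are comparable. The twist of a regular field is finite, since $Q(u)\geqslant\mu|u|^2$.

**LEMMA 3.2.** *Let $N$ be regular and fix $x\in C_0$. The following estimates hold uniformly over all chains from a point $z$ to $x$ of sufficiently small length $L$.*

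(i) *If $z=x$, then $H\leqslant\bigl(\tau(x)/(2\pi)+O(L^\gamma)\bigr)\Lambda^2$.*

(ii) *If $\tau(x)=0$, then*
$$
h(z,x)=(1+O(L))H+O(L^{2+\gamma}),\qquad q(z,x)\leqslant(1+O(L^\gamma))\Lambda^2 .
$$

*Proof.* The formula $\|v\|=\sqrt{Q(v)}$ defines an equivalent Hilbert norm. For $y,y'$ within distance $L$ of $x$,
$$
q(y,y')=(1+O(L^\gamma))\|y'-y\|^2.
$$
Hence $\Lambda=(1+O(L^\gamma))\Lambda_0$, where $\Lambda_0=\sum\|x_i-x_{i-1}\|$. The bound on $q(z,x)$ follows from the triangle inequality.

Put $\varphi(v)=\langle N(x),v\rangle$. Let $\xi$ satisfy $\varphi(\xi)=1$ and be orthogonal to $\ker\varphi$ for the new norm. Put $\Pi v=v-\varphi(v)\xi$ and $\Omega_0(u,v)=\Omega(\Pi u,\Pi v)$. Applying the definition of the twist to $t\Pi u$ and $\pm\Pi v/t$, and optimizing in $t>0$, we get
$$
|\Omega_0(u,v)|\leqslant2\tau(x)\|\Pi u\|\,\|\Pi v\|\leqslant2\tau(x)\|u\|\,\|v\|. \tag{3.1}
$$
With $\ell(u)=\Omega(u,\xi)$, we have $\Omega(u,v)=\Omega_0(u,v)+\ell(u)\varphi(v)-\ell(v)\varphi(u)$. Therefore the bilinear form
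$$
B(u,v)=\langle Au,v\rangle-\ell(u)\varphi(v)-\tfrac12\Omega_0(u,v)
$$
is symmetric. Define $g(x+u)=\varphi(u)+\frac12B(u,u)$.

For $y,y'$ as above, let $u=(y+y')/2-x$ and $v=y'-y$. Then $g(y')-g(y)=\varphi(v)+B(u,v)$, while
$$
h(y,y')=\varphi(v)+\langle Au,v\rangle+O(L^{1+\gamma}|v|).
$$
In particular $\varphi(v)=h(y,y')+O(L|v|)$, and so
$$
g(y')-g(y)=(1-\ell(u))\,h(y,y')-\tfrac12\Omega_0(u,v)+O(L^{1+\gamma}|v|). \tag{3.2}
$$
Sum (3.2) over the steps of the chain. Since all $h_i$ are positive,
$$
g(x)-g(z)=(1+O(L))H-\tfrac12\sum_i\Omega_0(u_i,v_i)+O(L^{2+\gamma}). \tag{3.3}
$$
If $\tau(x)=0$, then $\Omega_0=0$. Comparing (3.3) with (3.2) for the pair $(z,x)$ proves (ii).

If $z=x$, parametrize the closed polygon as $x+w(t)$, $0\leqslant t\leqslant1$, with $\|w'\|=\Lambda_0$. Let $\bar w$ be the mean of $w$. By (3.1) and the inequalities of Cauchy–Schwarz and Wirtinger,
$$
\sum_i\Omega_0(u_i,v_i)=\int_0^1\Omega_0(w-\bar w,w')\,dt\leqslant\frac{2\tau(x)}{2\pi}\int_0^1\|w'\|^2dt=\frac{\tau(x)}\pi\Lambda_0^2 .
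$$
Together with (3.3) and $\Lambda^2\geqslant\mu L^2$, this proves (i). □

**THEOREM 3.3.** *Let $N$ be regular, $x\in C_0$ and $1<J<\exp(2\pi/\tau(x))$, the last quantity being $\infty$ if $\tau(x)=0$. There is a $(-1)$-monotone operator $F$, directed by $N$ and without poles, such that $F(x)$ contains two vectors whose norms are in the ratio $J$.*

*Proof.* By (2.6) and the Cauchy–Schwarz inequality, every chain satisfies
$$
\ln\Gamma(c)\geqslant\sum_i q_i/h_i\geqslant\Lambda^2/H.
$$
By Lemma 3.2(i), there is $\delta>0$ such that $\Gamma(c)\geqslant J$ for all chains from $x$ to $x$ of length at most $\delta$.

Choose $r>0$ with $Jr\leqslant\min\{1,\mu\delta^2\}$, and let $\rho$ be given by Lemma 2.3 with $S=\{x\}$. By (2.5), $\rho\geqslant r$ everywhere. Moreover $\rho(x)\geqslant Jr$: a closed chain of length at most $\delta$ has $T_c(r)\geqslant\Gamma(c)r\geqslant Jr$, and a longer one has $T_c(r)\geqslant\mu\delta^2$.

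Set $R(x)=[r,\rho(x)]$ and $R(y)=\{\rho(y)\}$ for $y\ne x$. Lemma 2.3 gives (2.4). □

## 4. The Sets of Poles

Throughout this section $N$ is regular. By Theorem 3.1, the twist vanishes at every pole in $C_0$. It remains to find how poles can accumulate. The answer involves the function
$$
\Psi(h,q)=\frac{h^2}{q}\bigl(e^{q/h}-1\bigr)=h\,\psi(q/h),\qquad\psi(s)=\int_0^1e^{st}\,dt,
$$
defined for $h>0$ and $q\geqslant0$, with $\Psi(h,0)=h$. When $h(z,x)>0$, we write $\Psi[z,x]=\Psi(h(z,x),q(z,x))$.

The function $\psi$ is increasing. For $s,t\geqslant0$ it satisfies $\psi(s+t)\leqslant e^t\psi(s)$ and $e^s\geqslant\psi(s)\geqslant e^{s/2}\geqslant\frac s4e^{s/4}$. Hence
$$
\frac q4\exp\frac{q}{4h}\leqslant\Psi(h,q)\leqslant h\exp\frac qh. \tag{4.1}
$$
The first lemma shows that the errors of Lemma 3.2 are harmless, despite the exponential.

**LEMMA 4.1.** *Consider a sequence of pairs $(h,q)$ of positive numbers with $q\to0$ and $\Psi(h,q)\to0$. Suppose that*
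$$
h'=h+O\bigl(q^{\gamma/2}(h+q)\bigr),\qquad0\leqslant q'\leqslant q\,\bigl(1+O(q^{\gamma/2})\bigr).
$$
*Then $h'/h\to1$ and $\Psi(h',q')\to0$.*

*Proof.* By (4.1), $s=q/h$ is $O(\ln(1/q))$. Hence $h'/h=1+O(q^{\gamma/2}(1+s))\to1$, and
$$
q'/h'\leqslant s+O\bigl(q^{\gamma/2}(1+s)^2\bigr)=s+o(1).
$$
Therefore $\Psi(h',q')\leqslant(1+o(1))\Psi(h,q)$. □

**PROPOSITION 4.2.** *Let $x\in C_0$ and $z_j\to x$, with $h(z_j,x)>0$ and $\Psi[z_j,x]\to0$. Then for large $j$ there are chains $c_j$ from $z_j$ to $x$ with $K(c_j)\to0$.*

*Proof.* Write $z=z_j$, $v=x-z$, $h=h(z,x)$ and $q=q(z,x)$. Note that $q$ is comparable to $|v|^2$. Fix $\xi$ with $\langle N(x),\xi\rangle=1$, and consider the arc
$$
y(t)=z+tv+\tfrac12q\,t(1-t)\,\xi,\qquad0\leqslant t\leqslant1,
$$
which lies in $C$ for large $j$. Uniformly in $t$,
$$
N(y(t))=(1-t)N(z)+tN(x)+O(|v|^{1+\gamma}).
$$
It follows that
$$
\langle N(y),y'\rangle=h+(t-\tfrac12)q+\tfrac12q(1-2t)+O(|v|^{2+\gamma})=h+O(|v|^{2+\gamma}).
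$$
Since $y'=v+O(|v|^2)$, we also have $\langle N'(y)y',y'\rangle=q+O(|v|^{2+\gamma})$.

Choose $M$, independent of $j$, such that both errors are at most $\eta/2$, where $\eta=Mq^{1+\gamma/2}$. By Lemma 4.1, $\eta/h\to0$ and $\Psi(h-\eta,q+\eta)\to0$.

Fix $j$ so large that $h>\eta$. For $p$ large enough, the points $y(i/p)$, $0\leqslant i\leqslant p$, satisfy
$$
p\,\alpha_i\geqslant h-\eta,\qquad p\,\beta_i\leqslant h+\eta,\qquad p^2q_i\leqslant q+\eta.
$$
They form a chain $c_j$ with $\beta_i/\alpha_i\leqslant e^{s/p}$, where $s=(q+\eta)/(h-\eta)$. Hence
$$
K(c_j)\leqslant\frac{h+\eta}p\sum_{i=0}^{p-1}e^{si/p}\leqslant(h+\eta)\psi(s)=\frac{h+\eta}{h-\eta}\,\Psi(h-\eta,q+\eta),
$$
which tends to $0$. □

The converse rests on a lower bound valid for every chain.

**LEMMA 4.3.** *Every chain satisfies $K(c)\geqslant e^{-4}\,\Psi(H,\Lambda^2)$.*

*Proof.* Split $[0,H]$ into consecutive intervals of lengths $h_1,\dots,h_p$, and let $\lambda=\sqrt{q_i}/h_i$ on the $i$th one. The integrals of $\lambda$ and $\lambda^2$ over this interval are $\sqrt{q_i}$ and $q_i/h_i$. Put
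$$
I(t)=\int_0^t\exp\Bigl(\int_\theta^t\lambda^2\Bigr)d\theta .
$$
By (2.6) and $h_i\leqslant\beta_i$,
$$
I(H)\leqslant\sum_ih_i\exp\Bigl(\sum_{j\geqslant i}q_j/h_j\Bigr)\leqslant e^2K(c).
$$
It suffices to show that $I(H)\geqslant e^{-2}\Psi(H,\Lambda^2)$. If $\Lambda^2\leqslant H$, this follows from $I(H)\geqslant H$ and (4.1).

Suppose that $\Lambda^2>H$, and choose $t$ with $\int_0^t\lambda=H/\Lambda<\Lambda$. Since $I'=1+\lambda^2I\geqslant2\lambda\sqrt I$ almost everywhere, we have $\sqrt{I(t)}\geqslant H/\Lambda$. By the Cauchy–Schwarz inequality,
$$
\int_t^H\lambda^2\geqslant\frac{(\Lambda-H/\Lambda)^2}{H}\geqslant\frac{\Lambda^2}H-2.
$$
Therefore
$$
I(H)\geqslant I(t)\exp\Bigl(\int_t^H\lambda^2\Bigr)\geqslant e^{-2}\frac{H^2}{\Lambda^2}e^{\Lambda^2/H}\geqslant e^{-2}\Psi(H,\Lambda^2).\qquad\square
$$

**PROPOSITION 4.4.** *Let $x\in C_0$ with $\tau(x)=0$, and let $c_j$ be chains from points $z_j$ to $x$ with $K(c_j)\to0$. Then $z_j\to x$, $h(z_j,x)>0$ for large $j$, and $\Psi[z_j,x]\to0$.*

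*Proof.* By (2.5), the lengths of the chains tend to $0$. Thus $z_j\to x$ and $\Lambda\to0$. By Lemma 4.3, $\Psi(H,\Lambda^2)\to0$. Lemma 3.2(ii) shows that Lemma 4.1 applies with $(h,q)=(H,\Lambda^2)$ and $(h',q')=(h(z_j,x),q(z_j,x))$. □

We can now state the main result.

**THEOREM 4.5** (Characterization of the sets of poles). *Let $N$ be regular and $P\subset C_0$. There is an operator $F$ of finite index, directed by $N$, with $P(F)\cap C_0=P$ if and only if*

(a) *$P$ is closed in $C_0$;*

(b) *$\tau(x)=0$ for all $x\in P$;*

(c) *for each $x\in P$ there is $\delta>0$ such that*
$$
\frac{h(z,x)^2}{q(z,x)}\Bigl(\exp\frac{q(z,x)}{h(z,x)}-1\Bigr)\geqslant\delta\quad\text{whenever } z\in P,\ |z-x|\leqslant\delta,\ h(z,x)>0 .
$$
*In that case $F$ can be chosen single-valued and $(-1)$-monotone.*

*Proof.* (i) Suppose that $F$ exists; we may take it $(-1)$-monotone. Condition (a) is clear, and (b) follows from Theorem 3.1. If (c) fails at $x$, Proposition 4.2 gives chains $c_j$ from poles $z_j$ to $x$ with $K(c_j)\to0$. Since $\rho_-(z_j)=0$, Lemma 2.2 yields $\rho_+(x)=0$, contrary to (2.3).

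(ii) Suppose that (a)–(c) hold. If $P=\emptyset$, take $F=N$. Otherwise let $\rho$ be given by Lemma 2.3 with $S=P$ and $r=0$. By (2.5),
$$
\rho(x)\geqslant\min\{1,\mu\operatorname{dist}(x,P)^2\}.
$$
By (a), $\rho$ is thus bounded away from $0$ near each point of $C_0\setminus P$. No chain ends at a zero of $N$, so $\rho=1$ there. If $\rho(x)=0$ for some $x\in P$, there are chains from points of $P$ to $x$ with $K\to0$, and then (b) and Proposition 4.4 contradict (c).

Hence $\rho>0$ on $C$. By Lemma 2.3 and (2.4), $F=N/\rho$ is $(-1)$-monotone. It has no pole in $C_0\setminus P$. Finally, for $z\in P$ and small $t>0$, the pair $(z,z+tN(z))$ is ascending, so
$$
\rho(z+tN(z))\leqslant\beta(z,z+tN(z))=O(t).
$$
Thus $z$ is a pole. □

*Remarks.* (1) In dimension one, (c) says that poles do not accumulate at $x$ from the side opposite to $N(x)$. In higher dimension they may do so, provided that they approach tangentially enough. By (4.1), condition (c) holds if $h(z,x)=O(|z-x|^{2+\varepsilon})$ as $z\to x$ in $P$, for some $\varepsilon>0$.

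(2) Locally, strong monotonicity is only a nondegeneracy condition on the direction. Let $N$ be any field with a locally Hölder derivative such that $N(x)\ne0$ and $Q$ is coercive on $N(x)^\perp$. For large $t$, the field $y\mapsto\exp(t\langle N(x),y-x\rangle)N(y)$ is regular on a ball around $x$, because its derivative at $x$ has the quadratic form $Q(u)+t\langle N(x),u\rangle^2$.

(3) Some nondegeneracy is necessary. If $N$ is a nonzero constant and $\dim E\geqslant2$, a singleton $\{z\}$ satisfies (a)–(c). But if $z$ is a pole of a $(-1)$-monotone operator directed by $N$, Lemma 2.2 gives $\rho_+(y)\leqslant\langle N,y-z\rangle$ whenever the right side is positive. So all of $C\cap(z+N^\perp)$ consists of poles.

## 5. The Levels of the Poles

On the real line, an operator of finite index has at most countably many poles, by Proposition 2.1. For an operator directed by $\nabla f$, the corresponding question concerns the set $f(P(F))$. It obeys a theorem of Sard type.

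**THEOREM 5.1.** *Let $E=\mathbb R^n$ with $n\geqslant2$, let $N=\nabla f$ be regular, and let $F$ have finite index and be directed by $N$. Then $f(P(F))$ has Hausdorff measure zero in dimension $(n-1)/2$. In particular, it is Lebesgue null if $n\leqslant3$.*

*Proof.* Since $N$ has at most one zero, it suffices to consider the poles in a closed ball $U\subset C_0$. They form the union of the sets $P_j$, $j\geqslant1$, where $P_j$ consists of those poles $x\in U$ at which (c) holds with $\delta=1/j$.

Fix $j$. On $U$ we have $|h(z,x)|\leqslant M|x-z|$ and $q(z,x)\leqslant M|x-z|^2$ for some $M$. Let $x,z\in P_j$ be close, with $h=h(z,x)\neq0$. Exchanging the points if necessary, we obtain $|h|\exp(q/|h|)\geqslant1/j$ from (c) and (4.1). Hence
$$
|h(z,x)|\leqslant\frac{M|x-z|^2}{\ln\bigl(1/(jM|x-z|)\bigr)}.
$$
The trapezoidal rule gives $f(x)-f(z)=h(z,x)+O(|x-z|^{2+\gamma})$ uniformly on $U$. So there is a function $\omega$, tending to $0$ at $0$, such that
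$$
|f(x)-f(z)|\leqslant\omega(\delta)\delta^2\qquad\text{for } x,z\in P_j,\ |x-z|\leqslant\delta. \tag{5.1}
$$

Let $x_0\in U$. The bound on $h$ and the continuity of $N$ show that
$$
|\langle N(x_0),x-z\rangle|\leqslant\tfrac12|N(x_0)|\,|x-z|
$$
for $x,z\in P_j$ near $x_0$. On this part of $P_j$, the orthogonal projection onto $N(x_0)^\perp$ is bi-Lipschitz. By compactness of $U$, the set $P_j$ is a union of $O(\delta^{1-n})$ subsets of diameter at most $\delta$. By (5.1), the diameters of their images, raised to the power $(n-1)/2$, have sum $O(\omega(\delta)^{(n-1)/2})$. This tends to $0$. □

The theorem cannot be improved, even for radial operators.

**THEOREM 5.2.** *Let $C=\mathbb R^n$ with $n\geqslant2$, and $f(x)=|x|^2/2$. There is a single-valued $(-1)$-monotone operator $F(x)=x/\rho(x)$, with $\rho>0$ everywhere, such that*

(i) *if $n=2$ or $n=3$, the set $f(P(F))$ has Hausdorff dimension $(n-1)/2$;*

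(ii) *if $n\geqslant4$, every sphere centred at the origin contains a pole of $F$.*

*Proof.* The field $N(x)=x$ is regular, with $\tau=0$, $h(z,x)=f(x)-f(z)$ and $q(z,x)=|x-z|^2$.

Let $d=\min\{n-1,3\}$, and let $\nu\colon\{0,1\}^d\to\{0,\dots,2^d-1\}$ read a vector as a binary integer. Put
$$
l_j=\frac{2^{-j}}{j+1}\quad(j\geqslant0),\qquad b_j=\begin{cases}4^{-j}j^{-6}&\text{if }d\leqslant2,\\ 8^{-j}&\text{if }d=3\end{cases}\quad(j\geqslant1).
$$
To each sequence $a=(a_j)_{j\geqslant1}$ in $\{0,1\}^d$, associate
$$
u(a)=\sum_j(l_{j-1}-l_j)a_j\in[0,1]^d,\qquad t(a)=\sum_j\nu(a_j)b_j,
$$
$$
x(a)=\Bigl(u(a),\ \sqrt{4+2t(a)-|u(a)|^2},\ 0,\dots,0\Bigr)\in\mathbb R^n.
$$
The points $x(a)$ form a compact set $P_0\subset\mathbb R^n\setminus\{0\}$, and $f(x(a))=2+t(a)$.

Suppose that $a$ and $a'$ first differ at index $j$. Then
$$
|u(a)-u(a')|\geqslant l_{j-1}-2l_j=\frac{2^{1-j}}{j(j+1)}\geqslant2^{-j}j^{-2},
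$$
while $|t(a)-t(a')|\leqslant M4^{-j}j^{-6}$ for an absolute constant $M$. If the pair $(x(a'),x(a))$ has $h>0$, it therefore has $q\geqslant4^{-j}j^{-4}$ and $q/h\geqslant j^2/M$. By (4.1),
$$
\Psi[x(a'),x(a)]\geqslant4^{-j-1}j^{-4}\exp\frac{j^2}{4M}.
$$
The right side has a positive infimum over $j$. Thus $P_0$ satisfies (a)–(c).

(i) Let $d\leqslant2$, and apply Theorem 4.5 to $P_0$. If $a$ and $a'$ first differ at index $j$, then
$$
|t(a)-t(a')|\geqslant b_j-3\sum_{i>j}b_i\geqslant4^{-j}\bigl(j^{-6}-(j+1)^{-6}\bigr)\geqslant\delta_j:=4^{-j}(j+1)^{-7}.
$$
Consider the distribution of $t(a)$ when the $a_j$ are independent and uniform. An interval of length in $[\delta_{j+1},\delta_j)$ has mass at most $2^{-dj}$, which is $O(\delta_{j+1}^s)$ for every $s<d/2$. By the mass distribution principle, $f(P_0)$ has dimension at least $d/2$. Theorem 5.1 gives the reverse inequality for $f(P(F))$.

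(ii) Let $d=3$. Then $t(a)$ runs through all expansions in base $8$, so $|x(a)|$ takes every value in $[2,\sqrt6]$. The values $2$ and $\sqrt6$ are each taken once, at points with $u=0$ and $u=(1,1,1)$ respectively. These two points are not on the same ray.

Hence the compact sets $(3/2)^{i/2}P_0$, $i\in\mathbb Z$, are pairwise disjoint. They form a locally finite family in $\mathbb R^n\setminus\{0\}$, and each satisfies (c) because $\Psi$ is positively homogeneous. Their union satisfies (a)–(c) and meets every sphere centred at the origin. Apply Theorem 4.5 to it. □

**EXAMPLE.** In $\mathbb R^4=\mathbb C^2$, let $N_\theta(x)=(1+i\theta)x$ with $\theta\geqslant0$. This field is regular, with $Q(u)=|u|^2$ and $\Omega(u,v)=2\theta\langle iu,v\rangle$. Every real hyperplane through the origin contains a complex line, so $\tau(x)=\theta$ for all $x\ne0$.

Consider the operators $F$ directed by $N_\theta$ for which $(F(x),-1/t)$ is quasimonotone on $\mathbb R^4\times(0,\infty)$. For $\theta=0$, one of them has a pole on every sphere centred at the origin. For $\theta>0$, however small, all of them are locally bounded away from the origin. At each $x\neq0$, the supremum of their jumps is then exactly $e^{2\pi/\theta}$.
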